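# Optimal peristaltic pumps in the long-wave limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the least power that a slender peristaltic pump needs to transport a viscous fluid or a rigid particle in two-dimensional Stokes flow. The minimization runs over all smooth inextensible walls, with no constraint on slope, curvature, length or symmetry. Let $\mu$ be the viscosity, $c$ the wave speed and $\phi$ the fraction of the channel content delivered per period. As the aspect ratio tends to zero, the least power per wavelength tends to
$$\mu c^2\min\Big\{\frac{4\pi}{1-\phi},\,8\pi\Big\}.$$
A rigid disc that is much wider than the mean gap and has area fraction $\phi\le 1/2$ is carried at the wave speed for the same power. In the dilute limit the cost is $4\pi\mu c^2$ for every particle shape. We also identify the nearly optimal pumps. They consist of a thin tube with one circular pocket when $\phi<1/2$, and with two equal circular pockets when $\phi>1/2$. Symmetric pumps cost up to twice the optimum, and walls without overhangs cost an unbounded amount.

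## 1. Introduction

A peristaltic pump moves its contents by sending a wave along its walls. The basic design question is how much power a given transport task requires, and which wave achieves it. The classical setting is that of waves much longer than the channel width [11]. There, lubrication theory predicts that a profile of fixed relative amplitude dissipates a power inversely proportional to the aspect ratio. It also assumes small slopes, and so cannot decide whether some other wall does better.

Walker and Shelley [13] treated the wave as a free shape and computed optimized pumps that are far from sinusoidal. Bonnet, Liu and Veerapaneni [3] gave a boundary integral method for the Stokes case, and introduced the wall condition used below. Bonnet, Liu, Veerapaneni and Zhu [4], whose work is our starting point, posed the problem of carrying a rigid particle at least cost. Their computed pumps enclose the particle in a bolus near the center line. Related studies concern rigid objects in elastic tubes [12], arrays of discrete actuators [1] and the optimal swimming sheet [10]. These results rest on local numerical optimization or on small-slope or small-amplitude expansions. To our knowledge, no sharp lower bound over all pump shapes was known, nor any globally optimal shape other than the flat channel.

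This work makes two main contributions. First, we find the optimal values of the problems of [3] and [4] in the long-wave limit (Theorems 1 and 2). These values stay bounded, in contrast with the lubrication scaling. Second, we show that every nearly optimal pump delivering a fixed fraction of its content stores that fraction in one or two circular pockets (Theorem 4). The number of pockets changes at $\phi=1/2$.

The mechanism is as follows. A wall that makes a full circular loop turns the contents of the loop as a rigid body, which dissipates nothing. The neck joining the loop to the channel costs $4\pi\mu c^2$, however small it is. A single loop makes one wall longer, and hence faster, than the other, and the resulting shear costs a further $4\pi\mu c^2\phi/(1-\phi)$. A second loop on the opposite wall removes the shear at the price of a second neck. Most of the work lies in proving that no other geometry is cheaper.

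Several ingredients come from elsewhere. The neck is the exceptional domain of Hauswirth, Hélein and Pacard [7]. Our estimates are independent of the geometry because they rely on Ancona's Hardy inequality [2]. Bounding an energy by a degree, and extracting concentrated pieces by rescaling, are standard for harmonic maps [5]. Our use of the image of a gradient is related to Cabré's proof of the isoperimetric inequality [6]. Identity (9) is in the spirit of the cubic divergence identities of Jin and Kohn [9].

Section 2 sets up the optimization problems and states the results. The lower bounds are proved in Section 3, and the matching pumps are built in Section 4. Section 5 identifies the optimal shapes, and Section 6 concludes. Three auxiliary lemmas are proved in the appendix.

## 2. Problem formulation

### 2.1. Wall geometry and motion

We use the model and scaling of [3, 4]. The wavelength, wave speed and viscosity equal 1, so that power per unit depth is measured in units of $\mu c^2$. We work in the frame of the wave, on the cylinder $\mathcal C=(\mathbb R/\mathbb Z)\times\mathbb R$.

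A *channel* is the open region $\Sigma\subset\mathcal C$ between two disjoint smooth simple closed curves, each winding once around $\mathcal C$. The upper and lower walls $\Gamma^+$ and $\Gamma^-$ have lengths $\ell^\pm\ge1$, and $\Gamma=\Gamma^+\cup\Gamma^-$. Both walls are oriented leftwards, with unit tangent $\tau$, curvature $\kappa$ and outward normal $n$. We write
$$A=|\Sigma|,\qquad d(x)=\operatorname{dist}(x,\Gamma),\qquad r=\max_{\Sigma} d .$$
The area $A$ is the ratio of the mean width to the wavelength, so the long-wave limit is $A\to0$. We always assume $A\le1/2$, which implies $\pi r^2\le A$.

The walls are inextensible and advance by one wavelength per period. The no-slip condition therefore reads
$$u=\ell^\pm\tau\quad\text{on }\Gamma^\pm. \tag{1}$$

### 2.2. Forward problem

A field $u\in H^1(\Sigma;\mathbb R^2)$ is *admissible* if it is divergence-free and satisfies (1). Its dissipation rate and its mean flow rate in the laboratory frame are
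$$E=\int_\Sigma 2\,|\mathbf D[u]|^2,\qquad Q=\int_\Sigma(u_1+1),$$
where $\mathbf D[u]$ is the symmetric part of $\nabla u$. The Stokes flow with periodic pressure is the admissible field that minimizes $E$.

Suppose now that the channel contains a force-free and torque-free rigid particle $\omega(t)$, whose initial position $\omega_0$ is a smooth Jordan domain. We extend the velocity into the particle by its rigid motion. Then $u(t)$ minimizes $E$ among the admissible fields that are rigid on $\omega(t)$, and the particle moves with $u(t)$. We use the standard fact that, away from contact, the flow depends smoothly on smooth deformations of the walls and on the particle position (see [8, Chap. 5] for the method).

### 2.3. Objective functionals and optimization problems

For the transport of fluid [3], the optimal value is
$$W(A,Q)=\inf\{E:\ |\Sigma|=A,\ \text{the Stokes flow in $\Sigma$ has flow rate }Q\}.$$

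For the transport of a particle over a duration $T$ [4], let $J_{\rm W}=\int_0^TE\,dt$. Let $D$ be the net horizontal displacement of the centroid in the wave frame, so that $D=0$ means transport at the wave speed. With the fluid volume $V$ prescribed, the optimal value is
$$W_{\rm p}(\omega_0,V,T)=\inf\{J_{\rm W}/T:\ |\Sigma|-|\omega_0|=V,\ D=0\}.$$
We consider particles that contain a disc of radius $a\gg A$. The center of this disc cannot move horizontally by more than $A/(2a)$, since the area it sweeps lies in $\Sigma$. Thus $D=0$ is the only target that survives in the limit.

### 2.4. Main results

All limits are taken along sequences, whose index is omitted. Define the nondecreasing Lipschitz function
$$W_0(\phi)=\begin{cases}4\pi/(1-\phi),&0\le\phi\le1/2,\\ 8\pi,&\phi\ge1/2.\end{cases}$$

**Theorem 1 (transport of fluid).** *Let $A\to0$, with $Q<A$ and $Q/A^2\to\infty$. Then*
$$W(A,Q)-W_0(Q/A)\to0 .$$
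*If the infimum is restricted to channels that are symmetric about a horizontal line, it tends to $8\pi$ instead.*

The condition $Q\gg A^2$ excludes nearly flat channels. It holds whenever a fixed fraction $Q/A$ is prescribed.

**Theorem 2 (transport of a particle).** *Let $\omega_0$ contain a disc of radius $a$ and lie within distance $\bar a$ of its centroid. Suppose that*
$$V\to0,\qquad a/V\to\infty,\qquad \pi a^2\le V,\qquad \bar a^2-a^2=o(V).$$
*Then, for any choice of the durations $T>0$,*
$$W_{\rm p}(\omega_0,V,T)-4\pi\Big(1+\frac{\pi a^2}{V}\Big)\to0 .$$

For a disc we have $\bar a=a$, and the limit is $W_0$ evaluated at the solid fraction. For a particle of any fixed shape and of size between $V$ and $\sqrt V$ (that is, $V\ll a\le\bar a\ll\sqrt V$), the limit is $4\pi$.

Both lower bounds follow from a statement that involves no equation of motion.

**Theorem 3 (lower bounds).** *Consider channels and admissible fields with $A\to0$ and $r/A\to\infty$, and set $\phi=\max\{Q,\pi r^2\}/A$.*

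*(a) $\liminf\,[E-W_0(\phi)]\ge0$.*

*(b) If $\ell^+=\ell^-$, then $\liminf E\ge8\pi$.*

*(c) If $\tau$ avoids a fixed open arc of directions on $\Gamma$, then $E\to\infty$. This applies in particular when both walls are graphs over the $x_1$ axis.*

**Theorem 4 (optimal shapes).** *In the setting of Theorem 3, suppose that $\phi\to\phi_*>0$ and $E\to W_0(\phi_*)$. Then, along a subsequence, $\Sigma$ contains $k\in\{1,2\}$ disjoint discs, each of area $(\phi_*/k+o(1))A$, and $d=o(\sqrt A)$ uniformly on the rest of $\Sigma$. Moreover, $k=1$ if $\phi_*<1/2$, and $k=2$ if $\phi_*>1/2$.*

## 3. Lower bounds on the dissipation

We first express the dissipation through a stream function and collect estimates that hold in every channel (Sec. 3.1). We then isolate the wide part of the channel and compute a winding number on its boundary (Sec. 3.2). Theorem 3 is proved in Sec. 3.3.

### 3.1. Stream function and a priori estimates

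Set
$$\ell^2=\tfrac12\big[(\ell^+)^2+(\ell^-)^2\big]\ge1,\qquad \beta_\pm=\ell^\pm/\ell,\qquad \beta_\pm^2=1\pm\gamma .$$
An admissible field is tangent to the walls, so it can be written as $u=\ell\,(\partial_2\psi,-\partial_1\psi)$ with $\psi\in H^2(\Sigma)$. The flux through the channel in the direction $-e_1$ is $q=A-Q$. We fix the additive constant in $\psi$ so that
$$\psi=\mp\frac{q}{2\ell},\qquad \nabla\psi=\mp\beta_\pm n\qquad\text{on }\Gamma^\pm. \tag{2}$$
We use the notation
$$g=\nabla\psi,\qquad b=|g|^2-1,\qquad H=\nabla^2\psi,\qquad H'=(\Delta\psi)I-H .$$

**Dissipation.** Suppose first that $\psi$ is smooth. The cofactor matrix $H'$ is divergence-free, and $\operatorname{div}(H'g)=2\det H$. On each wall $g$ is a constant multiple of $n$, and $n\cdot H'n=\tau\cdot\partial_sg$. Hence $n\cdot H'g$ is a constant multiple of $\kappa$. A simple curve winding around a flat cylinder has total curvature zero, by the Gauss–Bonnet formula. Therefore
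$$\int_{\Gamma^\pm}n\cdot H'g\,ds=0,\qquad \int_\Sigma\det H=0. \tag{3}$$
We also have $|H|^2=(\Delta\psi)^2-2\det H$ and
$$2\ell^{-2}|\mathbf D[u]|^2=(\psi_{11}-\psi_{22})^2+4\psi_{12}^2=(\Delta\psi)^2-4\det H. \tag{4}$$
It follows that
$$E=\ell^2\int_\Sigma(\Delta\psi)^2=\ell^2\int_\Sigma|H|^2 . \tag{5}$$
By density, (5) holds for all admissible fields.

**Reduction.** Replacing $\psi$ by the biharmonic function with the data (2) leaves $\Sigma$ and $Q$ unchanged and does not increase $E$. In Sections 3 and 5 we may therefore assume that $\psi$ is biharmonic, and hence smooth up to the walls. We may also assume $E\le M$. From now on, positive constants $c,C$ depend only on $M$.

By (2),
$$\int_\Sigma\Delta\psi=-2\ell\gamma=-(\beta_++\beta_-)(\ell^+-\ell^-). \tag{6}$$
Together with (5), this gives $|\gamma|\le C\sqrt A/\ell^2$. In particular $\beta_\pm=1+O(\sqrt A)$.

Let $S=g(\Gamma)\subset\mathbb R^2$ be the set of boundary values of $g$, and put
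$$w=\operatorname{dist}(g,S),\qquad m=|H|^2+w^2/d^2 .$$

**Lemma 5.** *We have $\int_\Sigma m\le17M$ and $|q|\le C\ell A$. At every $x\in\Sigma$,*
$$d|H|+w\le C\Big(\int_{B(x,d(x)/2)}m\Big)^{1/2},\qquad |g|\le C,\qquad |b|\le C(w+\sqrt A),\qquad|\psi|\le C(d+A).$$
*Consequently, for every $y>0$,*
$$\|b\|_{L^2(\{d\le y\})}+\|\psi\|_{L^\infty(\{d\le y\})}\le C(y+A). \tag{7}$$

*Proof.* See Appendix A.1. ∎

**Two divergence identities.** Let $X=(1-b/2)\,g-\psi H'g$. Since $\nabla b=2Hg$ and $g\cdot H'g=(1+b)\Delta\psi-g\cdot Hg$, we find
$$\operatorname{div}(\psi g)=1+b+\psi\Delta\psi,\qquad\qquad \int_\Gamma\psi\,g\cdot n\,ds=q, \tag{8}$$
$$\operatorname{div}X=-\tfrac32\,b\,\Delta\psi-2\psi\det H,\qquad \int_\Gamma X\cdot n\,ds=-(\ell^+-\ell^-)+O(A). \tag{9}$$
The wall integral in (8) follows from (2) and $\beta_+^2+\beta_-^2=2$. The one in (9) follows from (2), (3), the expansion $\beta_\pm(1\mp\gamma/2)=1+O(\gamma^2)$ and the bound $\ell\gamma^2\le CA$.

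The next lemma shows that a pump of bounded power must be wide somewhere if it is to deliver much fluid.

**Lemma 6.** *We have $|Q|\le C(r+A)\sqrt A$. If $u$ is the particle-free Stokes flow, then $|Q|\le C(r+A)^2$.*

*Proof.* See Appendix A.2. ∎

### 3.2. The core of the channel

**Proposition 7.** *Let $A\to0$, $r/A\to\infty$ and $E\le M$. Far enough along the sequence, there are a number $d_0$ with $A\le d_0=o(r)$ and an open set $U\Subset\Sigma$ with the following properties.*

*(i) $U$ is a finite union of smooth topological discs with disjoint closures, and it contains $\{d>d_0\}$.*

*(ii) Uniformly on $\partial U$, we have $w\to0$, $|g|\to1$ and $|\psi||H|\to0$.*

*(iii) The total winding number $N$ of $g$ along the positively oriented boundary $\partial U$ is at least 1.*

*(iv) If $N=1$, then $U$ is connected and $g\cdot\nu=\sigma+o(1)$ uniformly on $\partial U$. Here $\nu$ is the normal pointing into $U$, and $\sigma\in\{-1,1\}$.*

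*Proof.* **Step 1: a layer with little energy.** Choose integers $K\to\infty$ with $K^{6K+2}\le r/A$. As $\delta$ runs over the values $AK^{6j}$, $1\le j\le K$, the sets $\{K^{-3}\delta<d<K^3\delta\}$ are disjoint. Fix a value of $\delta$ for which the integral of $m$ over this set is at most $17M/K$. By Lemma 5,
$$d|H|+w\to0,\qquad |g|\to1,\qquad|\psi|\le Cd\qquad\text{uniformly on }\Lambda=\{K^{-2}\delta\le d\le K^2\delta\}. \tag{10}$$
Set $d_0=2K\delta$. Then $A\le d_0\le2r/K$.

**Step 2: definition of $U$.** The lift of $\Sigma$ to the plane is simply connected. Let $\rho(x)=|f'(0)|$ be its conformal radius, where $f$ maps the unit disc conformally onto the lift with $f(0)=x$. The function $\rho$ is smooth and periodic, and
$$d\le\rho\le4d,\qquad |\nabla\rho|+\rho|\nabla^2\rho|\le C. \tag{11}$$
The first two bounds are the Schwarz lemma and Koebe's one-quarter theorem. The last follows by differentiating $\rho(f(\zeta))=(1-|\zeta|^2)|f'(\zeta)|$ at $\zeta=0$, since $|f''(0)|+|f'''(0)|\le C|f'(0)|$ for every univalent $f$.

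Put
$$F=\psi^2+\rho^2/K^2,$$
and choose $\alpha\in(\delta,2\delta)$ such that $\alpha^2$ is a regular value of $F$. We have $d^2/K^2\le F\le C(d+A)^2$ and $\delta/A\to\infty$. Hence $F<\alpha^2$ near the walls, and
$$\{F=\alpha^2\}\subset\{c\delta\le d\le d_0\}\subset\Lambda .$$
This level set is a finite union of smooth closed curves. None of them winds around $\mathcal C$. Otherwise every vertical line would meet $\Sigma$ in a segment of length $2c\delta$, giving $A\ge2c\delta$. Each curve therefore bounds a topological disc. This disc cannot contain a wall, so it lies in $\Sigma$.

Let $U$ be the union of those discs that are maximal for inclusion. The set $Z=\Sigma\setminus\overline U$ is connected and avoids the level set, so $F<\alpha^2$ on $Z$. Hence $d\le d_0$ on $Z$. This proves (i), and shows that $U$ is nonempty and that $\nu=\nabla F/|\nabla F|$. Property (ii) follows from (10).

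**Step 3: the winding number.** Define
$$v=\tfrac12\,g\cdot\nabla F=\psi|g|^2+K^{-2}\rho\,g\cdot\nabla\rho .$$
By (10) and (11), uniformly on $\Lambda$,
$$g\cdot\nabla v=|g|^4+2\psi\,g\cdot Hg+K^{-2}\big[(g\cdot\nabla\rho)^2+\rho\,g\cdot(\nabla^2\rho)g+\rho\,\nabla\rho\cdot Hg\big]=1+o(1).$$

Run through a component of $\partial U$ counterclockwise. Let $(g_s,g_\nu)$ be the components of $g$ in the positive frame formed by the unit tangent and $\nu$. Then $g_\nu$ is a positive multiple of $v$. At a zero of $v$ the vector $g$ is tangent, so $g_s\,\partial_sv=g\cdot\nabla v>0$. Thus the curve $(g_s,g_\nu)$ crosses the horizontal axis only transversally and counterclockwise.

The frame itself makes one full turn. The winding number of $g$ along this component is therefore
$$1+\tfrac12\,\#\{\text{zeros of $v$ on the component}\}.$$
This proves (iii). It also shows that if $N=1$, then $U$ is connected and $v$ has a constant sign $\sigma$ on $\partial U$.

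**Step 4: the case $N=1$.** We claim that $d\le10\alpha$ on $\partial U$. Suppose that $x\in\partial U$ has $d(x)>10\alpha$. Starting from $x$, follow the field $-\sigma g/|g|$ for a length $4\alpha$. The path stays in $\Lambda$, and the derivative of $F$ along it is $-2\sigma v/|g|$. This derivative is negative at $x$, so the path enters $Z$.

Along the path, $\sigma\psi$ decreases at rate $|g|\ge3/4$. At the endpoint we thus have $\sigma\psi\le-2\alpha$, and so $F>\alpha^2$. The path must therefore return to $\partial U$. At the first return the derivative of $F$ is nonnegative, which means $\sigma v\le0$. This contradiction proves the claim.

It follows that $\rho\le40\alpha$ on $\partial U$. Hence $|\psi|=(1+o(1))\alpha$ and $\nabla F=2\psi g+o(\alpha)$ there. Consequently $|g\cdot\nu|\to1$, and the sign of $g\cdot\nu$ is that of $v$. ∎

### 3.3. Proof of Theorem 3

It suffices to argue along subsequences on which $E$ is bounded. Let $U$, $Z=\Sigma\setminus\overline U$ and $N$ be as in Proposition 7.

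**Walls that omit a direction.** On the walls, $g$ is a positive multiple of $\tau$ rotated by a right angle. Under the hypothesis of (c), the set $S$ therefore avoids a fixed open sector. By Proposition 7(ii), $g/|g|$ then omits a direction on $\partial U$, so $N=0$. This contradicts Proposition 7(iii) and proves (c).

**Cost of the core.** Fix $\lambda\in(0,1)$. Eventually $|g|>\lambda$ on $\partial U$, so the map $g:U\to\mathbb R^2$ has degree $N$ at each point of the disc of radius $\lambda$. The degree formula gives
$$\int_{U\cap\{|g|<\lambda\}}\det H=\pi N\lambda^2 . \tag{12}$$
By (4), $(\Delta\psi)^2\ge4\det H$. Hence $N$ is bounded, and we may assume that it is constant. Letting $\lambda\to1$, we obtain
$$\liminf\int_U(\Delta\psi)^2\ge4\pi N. \tag{13}$$
If $N\ge2$, then (5) gives $\liminf E\ge8\pi$, and both (a) and (b) hold.

**Cost of the remainder when $N=1$.** Let $P$ be the length of $\partial U$. The set $U$ contains a disc of radius $r-d_0$, so
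$$|U|\ge(1-o(1))\pi r^2,\qquad d_0=o(P). \tag{14}$$
Proposition 7(iv) and the divergence theorem give
$$\int_U\Delta\psi=-(\sigma+o(1))P. \tag{15}$$
In particular $P\le C\sqrt A$, by the Cauchy–Schwarz inequality.

We now integrate (8) and (9) over $Z$, where (7) applies with $y=d_0$. The outward normal of $Z$ on $\partial U$ is $\nu$. Identity (8) gives $|Z|=q+O(d_0\sqrt A)$. Since $d_0=o(\sqrt A)$, this means
$$|U|=Q+o(A). \tag{16}$$
In (9), the integral of $\operatorname{div}X$ over $Z$ is $O(d_0)$. On $\partial U$ we have $X\cdot\nu=\sigma+o(1)$, by Proposition 7(ii) and (iv). Using (14), we obtain
$$\ell^+-\ell^-=(\sigma+o(1))P. \tag{17}$$
Thus $N=1$ cannot occur for walls of equal length, which completes the proof of (b).

Combining (6), (15) and (17), we find
$$\int_Z\Delta\psi=-(\sigma+o(1))P .$$
Apply the Cauchy–Schwarz inequality, and then the isoperimetric inequality $P^2\ge4\pi|U|$ to a lift of $U$ to the plane. This gives
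$$\int_Z(\Delta\psi)^2\ge(1-o(1))\frac{P^2}{|Z|}\ge(4\pi-o(1))\frac{|U|}{A-|U|}. \tag{18}$$
Adding (13) and (18), we get
$$E\ge\frac{4\pi-o(1)}{1-|U|/A}\ge W_0(|U|/A)-o(1).$$
Finally, $|U|/A\ge\phi-o(1)$ by (14) and (16). This proves (a). ∎

**Remark 8.** By the first bound of Lemma 6, the hypothesis $r/A\to\infty$ is automatic when $E$ is bounded and $Q/A$ stays above a positive constant. The lower bounds on the viscous dissipation then hold at any Reynolds number, under any imposed pressure drop, and with any number of suspended rigid particles.

## 4. Construction of optimal pumps

### 4.1. A strip with circular pockets

Fix $h>0$ and $0<R<1/2$. Consider the strip $\{-h<x_2<0\}$ and the open disc $B$ of radius $R$ centered at $x_*=(0,R)$. They touch at the origin. Define
$$\theta_0=-x_2\ \text{ in the strip},\qquad \theta_0=\frac{R^2-|x-x_*|^2}{2R}\ \text{ in }B .$$
The following lemma opens a small neck at the point of contact.

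**Lemma 9.** *For small $\varepsilon>0$ there are a channel $\Sigma_\varepsilon$, with lower wall $\{x_2=-h\}$, and a function $\theta\in C^\infty(\overline{\Sigma_\varepsilon})$ with the following properties.*

*(i) In the region $\{|x|\ge4\varepsilon\}$, the channel coincides with the union of the strip and $B$, and $\theta=\theta_0$.*

*(ii) The upper wall depends smoothly on $R$ and is independent of $h$. On it, $\theta=0$ and $\nabla\theta=-n$.*

*(iii) As $\varepsilon\to0$, locally uniformly in $(h,R)$, we have $\ell^+\to1+2\pi R$ and $\int_{\Sigma_\varepsilon\cap\{|x|<4\varepsilon\}}(\Delta\theta)^2\to0$.*

*Proof.* See Appendix A.3. ∎

The one-pocket channel is $\Sigma^1_\varepsilon=\Sigma_\varepsilon$. The two-pocket channel $\Sigma^2_\varepsilon$ has the same upper wall, and its lower wall is the mirror image of that wall in the line $x_2=-h/2$.

**Proposition 10.** *Let $k\in\{1,2\}$. As $\varepsilon\to0$, locally uniformly in $(h,R)$, the Stokes flow in $\Sigma_\varepsilon^k$ satisfies*
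$$A\to h+k\pi R^2,\qquad Q\to k\pi R(R-h),\qquad E\to E_k(h,R),$$
*where*
$$E_1=4\pi(1+2\pi R)^2+\frac{4\pi^2R^2}{h},\qquad E_2=8\pi(1+2\pi R)^2 .$$
*The same limits hold when a rigid particle lies in a fixed compact subset of $B$, uniformly in its position. Its velocity converges to the rotation about $x_*$ with angular speed $(1+2\pi R)/R$.*

*Proof.* We build an admissible field $(\partial_2\Phi,-\partial_1\Phi)$ and show that it is close to the true flow.

For $k=1$, let $\eta$ be a smooth function that vanishes for $|x|\le4$ and equals 1 for $|x|\ge5$. Set
$$\Phi=\ell^+\theta-(\ell^+-1)\,\eta(x/\varepsilon)\,\frac{x_2^2}{2h}\,\mathbf 1_{\{x_2<0\}} .$$
For $k=2$, set $\Phi=\ell^+\theta$ above the line $x_2=-h/2$, and $\Phi(x_1,x_2)=\ell^+h-\Phi(x_1,-h-x_2)$ below it.

In both cases the field satisfies (1), and it is a rotation with angular speed $\ell^+/R$ in $B\cap\{|x|\ge4\varepsilon\}$. Its flux is
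$$q=\tfrac12h(\ell^++\ell^-)\to h(1+k\pi R).$$
Up to an error that tends to zero in $L^2$, the function $\Delta\Phi$ equals:

- $-2\ell^+/R$ for $x_2>0$;
- $-(\ell^+-\ell^-)/h$ in the strip;
- $2\ell^-/R$ for $x_2<-h$, when $k=2$.

By (5), the trial field therefore has the stated limits.

Let $(\partial_2\Phi^*,-\partial_1\Phi^*)$ be the true flow, with or without the particle, and set $\chi=\Phi-\Phi^*$. The trial field competes in the minimization of Sec. 2.2. Hence (5) gives $\int\Delta\Phi^*\Delta\chi=0$, that is,
$$\|\Delta\chi\|_{L^2}^2=\int\Delta\Phi\,\Delta\chi. \tag{19}$$

The field $\nabla\chi$ vanishes on the walls. Its extension $G$ by zero belongs to $H^1(\mathcal C)$ and is supported in a fixed bounded set. It satisfies $\|\nabla G\|_{L^2}=\|\Delta\chi\|_{L^2}$, since it is curl-free.

The lines $x_2=0$ and $x_2=-h$ meet the channel in sets of length at most $8\varepsilon$. By the trace, Poincaré and Cauchy–Schwarz inequalities, the flux of $G$ across each line is $O(\sqrt\varepsilon)\|\nabla G\|_{L^2}$. The integral of $\Delta\chi=\operatorname{div}G$ over each of the three regions listed above obeys the same bound.

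The right side of (19) is therefore $o(1)\|\Delta\chi\|_{L^2}$, and $G\to0$ in $H^1$. All the assertions follow. ∎

### 4.2. Proof of Theorem 1

**Upper bound.** Let $0<Q<A\le1/2$ and $k\in\{1,2\}$. Put $h=A-k\pi R^2$. As $R$ runs from 0 to $\sqrt{A/(k\pi)}<1/2$, the quantity $k\pi R(R-h)$ goes from 0 to $A$. Hence there is a pair $(h_k,R_k)$ with $R_k>h_k>0$ and
$$h_k+k\pi R_k^2=A,\qquad k\pi R_k(R_k-h_k)=Q .$$

The Jacobian determinant of the map $(h,R)\mapsto(h+k\pi R^2,\,k\pi R(R-h))$ is $k\pi(2R-h)+2k^2\pi^2R^2$, which is positive at $(h_k,R_k)$. The area and the flow rate of $\Sigma^k_\varepsilon$ are continuous in $(h,R)$, and they converge locally uniformly to this map. By the stability of the Brouwer degree, they take exactly the values $(A,Q)$ at parameters that tend to $(h_k,R_k)$ as $\varepsilon\to0$. Therefore
$$W(A,Q)\le\min_{k=1,2}E_k(h_k,R_k). \tag{20}$$

Now let $A\to0$. Then $R_k\to0$ and $E_2\to8\pi$. For $k=1$ we have $\pi R_1^2/A=Q/A+o(1)$ and $h_1/A=1-Q/A+o(1)$. Hence $E_1=4\pi/(1-Q/A)+o(1)$ when $Q/A\le1/2$. This proves the upper bound. It also proves the bound $8\pi$ for symmetric channels, since $\Sigma^2_\varepsilon$ is symmetric.

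**Lower bound.** Consider channels that satisfy the constraints and have bounded $E$. Lemma 6 gives $(r+A)^2\ge cQ$, so $r/A\to\infty$. Theorem 3(a) and the monotonicity of $W_0$ give the lower bound. Theorem 3(b) gives the lower bound for symmetric channels. ∎

**Remark 11.** The bound (20) is not asymptotic. It shows that $W(A,Q)\le8\pi(1+\sqrt{2\pi A})^2$ whenever $0<Q<A\le1/2$. Thus the least power stays bounded as pumping becomes complete, $Q\to A$, even at a fixed aspect ratio.

### 4.3. Proof of Theorem 2

Here $A=V+|\omega_0|=V+\pi a^2+o(V)$. In particular $A\to0$, $a/A\to\infty$ and $\pi a^2\le A/2$.

**Lower bound.** Every channel that contains the particle has $r\ge a$. In each channel choose a time at which $E\le J_{\rm W}/T$. The flow at that time is admissible, so Theorem 3(a) gives
$$J_{\rm W}/T\ge W_0(\pi a^2/A)-o(1)=4\pi(1+\pi a^2/V)-o(1).$$

**Upper bound.** Fix the data $\omega_0,V,T$ far enough along the sequence. Choose $R$ slightly larger than $\bar a$, so that $h=A-\pi R^2$ is positive and the angle $\vartheta=T(1+2\pi R)/R$ is not a multiple of $2\pi$. In $\Sigma^1_\varepsilon$, change $h$ by an amount that vanishes with $\varepsilon$, so that the area is exactly $A$.

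Start the particle with its centroid at $x_*+z$, where $|z|\le(R-\bar a)/2$. This amounts to translating the channel. Under the rigid rotation about $x_*$, the particle would stay in a compact subset of $B$. By Proposition 10 and Gronwall's inequality, the true motion exists on $[0,T]$ for small $\varepsilon$ and converges to this rotation. Hence, uniformly in $z$,
$$J_{\rm W}/T\to E_1(h,R),\qquad D\to e_1\cdot(\mathrm{Rot}_\vartheta-I)z .$$

The limit of $D$ is a nonzero linear form in $z$, and $D$ is continuous in $z$. For small $\varepsilon$, some $z$ therefore gives $D=0$ exactly. Letting $\varepsilon\to0$ and then $R\to\bar a$, we obtain
$$W_{\rm p}\le4\pi(1+2\pi\bar a)^2+\frac{4\pi^2\bar a^2}{A-\pi\bar a^2}. \tag{21}$$
Since $A-\pi\bar a^2=V+o(V)$, the right side equals $4\pi(1+\pi a^2/V)+o(1)$. ∎

## 5. Optimal shapes

This section proves Theorem 4. We pass to subsequences without further mention. By Theorem 3(a), the reduction to biharmonic $\psi$ preserves the hypothesis $E\to W_0(\phi_*)$.

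### 5.1. Equality in the lower bound

By (13), $N\le2$.

- If $N=2$, then $\phi_*\ge1/2$ and $\int_Z(\Delta\psi)^2\to0$.
- If $N=1$, then (13) and (18) force $\phi_*\le1/2$, and both inequalities are asymptotically equalities.

In either case $\int_U(\Delta\psi)^2\to4\pi N$. Subtracting four times (12), we get, for each $\lambda\in(0,1)$,
$$\int_{U\cap\{|g|<\lambda\}}\big[(\Delta\psi)^2-4\det H\big]+\int_{U\cap\{|g|\ge\lambda\}}(\Delta\psi)^2\ \longrightarrow\ 4\pi N(1-\lambda^2). \tag{22}$$
Both integrands are nonnegative, by (4).

### 5.2. Every wide region is a disc

Suppose that there are points $x_0\in\Sigma$ for which $d(x_0)/\sqrt A$ stays away from zero. Lift to the plane, extend $d$ by zero outside the channel, and consider the functions
$$\xi\mapsto A^{-1/2}d(x_0+\sqrt A\,\xi),\qquad \xi\mapsto A^{-1/2}\psi(x_0+\sqrt A\,\xi).$$
The first converges locally uniformly to a 1-Lipschitz function $d_\infty$. By Lemma 5 and interior estimates, the second converges smoothly on compact subsets of $\{d_\infty>0\}$ to a biharmonic function $\psi_\infty$.

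Let $O$ be the component of $\{d_\infty>0\}$ that contains 0. Lemma 5 and Fatou's lemma give
$$|O|\le1,\qquad|\psi_\infty|\le Cd_\infty\le C\operatorname{dist}(\cdot,\partial O)\ \text{ in }O,\qquad\int_O\frac{(|\nabla\psi_\infty|-1)^2}{d_\infty^2}<\infty. \tag{23}$$
The first two bounds show that $\psi_\infty$ tends to zero at $\partial O$ and at infinity. It therefore has a critical point $\xi_0\in O$.

Letting $\lambda\to1$ in (22) and using (4), we see that $\nabla^2\psi_\infty$ is a multiple of the identity near $\xi_0$. Hence $\psi_\infty=c_0+c_1|\xi-\xi_0|^2$ near $\xi_0$. By analyticity, this holds throughout $O$.

Let $\xi_1$ be a point of $\partial O$ nearest to $\xi_0$, and let $R=|\xi_1-\xi_0|$. The quadratic vanishes at $\xi_1$. Moreover $d_\infty\le|\xi-\xi_1|$, and $|\xi-\xi_1|^{-2}$ is not integrable on $B(\xi_0,R)$. By (23), the gradient of the quadratic thus has length 1 at $\xi_1$. Consequently
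$$\psi_\infty=\sigma\,\frac{R^2-|\xi-\xi_0|^2}{2R},\qquad\sigma\in\{-1,1\}. \tag{24}$$
The boundary of $O$ lies on the circle where this function vanishes. Since $O$ has finite area, $O=B(\xi_0,R)$.

Such a disc carries $\int_O(\Delta\psi_\infty)^2=4\pi$. Its compact subsets eventually correspond to subsets of $U$, because $d_0=o(\sqrt A)$.

Repeat the construction as long as $d/\sqrt A$ fails to tend to zero outside the discs already found. Two discs obtained in this way either drift apart on the scale $\sqrt A$, or are distinct components of one limit set $\{d_\infty>0\}$. Their energies therefore add, and the process stops after $k\le N$ discs.

Denote the radii of these discs by $R_j\sqrt A$ and their signs by $\sigma_j$. Outside the discs, $d=o(\sqrt A)$. This remains true after shrinking them by a factor $1-o(1)$, chosen so that they are disjoint and contained in $\Sigma$.

### 5.3. Number and size of the discs

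Integrate (8) and (9) over $\Sigma$:
$$Q=-\int_\Sigma(b+\psi\Delta\psi),\qquad \ell^+-\ell^-=\int_\Sigma\big(\tfrac32b\,\Delta\psi+2\psi\det H\big)+O(A).$$
Fix $\eta>0$. By (7), the set $\{d\le\eta\sqrt A\}$ eventually contributes at most $C\eta A$ to the first integral and $C\eta\sqrt A$ to the second. Its complement corresponds to a compact part of the discs, where the convergence to (24) is smooth. Evaluating the integrals for (24) and letting $\eta\to0$, we obtain
$$\frac QA\to\sum_j\pi R_j^2,\qquad\frac{\ell^+-\ell^-}{\sqrt A}\to2\pi\sum_j\sigma_jR_j. \tag{25}$$
Also $r/\sqrt A\to\max_jR_j$, read as 0 if $k=0$. Hence $\phi_*=\sum_j\pi R_j^2$, and $k\ge1$. If $N=1$, then $k=1$ and the proof is complete.

Let $N=2$. We compute the limit of $A^{-1/2}\int_\Sigma\Delta\psi$ in two ways. By (6) and (25), it equals $-4\pi\sum_j\sigma_jR_j$.

On the other hand, the discs contribute $-2\pi\sum_j\sigma_jR_j$, and we claim that the rest is negligible. Split $\{d\le\eta\sqrt A\}$ into two parts.

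- The part where $|g|\ge\lambda$ contributes at most $[8\pi(1-\lambda^2)]^{1/2}+o(1)$. This follows from (22), the limit $\int_Z(\Delta\psi)^2\to0$ and the Cauchy–Schwarz inequality.
- The part where $|g|<\lambda$ eventually has area at most $C\eta^2A/(1-\lambda^2)^2$, by (7). It therefore contributes at most $C\eta/(1-\lambda^2)$.

Letting $\eta\to0$ and then $\lambda\to1$ proves the claim.

Comparing the two values gives $\sum_j\sigma_jR_j=0$. Therefore $k=2$, $R_1=R_2$ and $\sigma_1=-\sigma_2$. In both cases $k=N$, and Sec. 5.1 gives the stated dependence of $k$ on $\phi_*$. ∎

**Remark 12.** For particle-free Stokes flows, $\psi$ is the actual normalized stream function. Formula (24) then says that the fluid in each pocket rotates rigidly in the limit. Two pockets rotate in opposite senses.

## 6. Conclusions

We found the least power of a slender peristaltic pump, for the transport of fluid and for that of a rigid particle, together with the shapes that approach it. Each pocket costs $4\pi\mu c^2$, and a single pocket pays in addition for the shear caused by unequal wall lengths.

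Two consequences bear on numerical optimization. A parametrization of the walls by graphs misses the slender optimum by an unbounded factor. Imposing symmetry about the center line misses it by the factor $2(1-\phi)$ when $\phi<1/2$. Neither statement contradicts the nearly symmetric boluses of [4], which were computed at $V\approx0.31$, outside the slender regime.

Several questions remain open. We give no rate of convergence, and we do not claim that the infimum is attained at a fixed aspect ratio. For a single disc with $\pi a^2>V$, Theorem 3 and (21) only place the limiting power between $8\pi$ and $4\pi(1+\pi a^2/V)$. Finally, the model of [3, 4] assigns no cost to bending the wall. Such a cost would penalize narrow necks and could change the optimal pump.

## References

[1] G. Amselem, C. Clanet and M. Benzaquen, *Valveless pumping at low Reynolds numbers*, arXiv:2205.05463 (2022).

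[2] A. Ancona, *On strong barriers and an inequality of Hardy for domains in $\mathbb R^n$*, J. London Math. Soc. (2), 34 (1986), pp. 274–290.

[3] M. Bonnet, R. Liu and S. Veerapaneni, *Shape optimization of Stokesian peristaltic pumps using boundary integral methods*, Adv. Comput. Math., 46 (2020); arXiv:1903.03634.

[4] M. Bonnet, R. Liu, S. Veerapaneni and H. Zhu, *Shape optimization of peristaltic pumps transporting rigid particles in Stokes flow*, arXiv:2110.00702 (2021).

[5] H. Brezis and J.-M. Coron, *Large solutions for harmonic maps in two dimensions*, Comm. Math. Phys., 92 (1983), pp. 203–215.

[6] X. Cabré, *Elliptic PDE's in probability and geometry: symmetry and regularity of solutions*, Discrete Contin. Dyn. Syst., 20 (2008), pp. 425–457.

[7] L. Hauswirth, F. Hélein and F. Pacard, *On an overdetermined elliptic problem*, Pacific J. Math., 250 (2011), pp. 319–334.

[8] A. Henrot and M. Pierre, *Shape Variation and Optimization*, European Mathematical Society, 2018.

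[9] W. Jin and R. V. Kohn, *Singular perturbation and the energy of folds*, J. Nonlinear Sci., 10 (2000), pp. 355–390.

[10] T. D. Montenegro-Johnson and E. Lauga, *The optimal swimming sheet*, arXiv:1406.1070 (2014).

[11] A. H. Shapiro, M. Y. Jaffrin and S. L. Weinberg, *Peristaltic pumping with long wavelengths at low Reynolds number*, J. Fluid Mech., 37 (1969), pp. 799–825.

[12] D. Takagi and N. J. Balmforth, *Peristaltic pumping of rigid objects in an elastic tube*, J. Fluid Mech., 672 (2011), pp. 219–244.

[13] S. W. Walker and M. J. Shelley, *Shape optimization of peristaltic pumping*, J. Comput. Phys., 229 (2010), pp. 1260–1291.

## Appendix A. Proofs

### A.1. Proof of Lemma 5

Ancona's inequality [2] states that, for every simply connected domain $\mathcal O\subsetneq\mathbb R^2$ and every $f\in H^1_0(\mathcal O)$,
$$\int_{\mathcal O}\frac{f^2}{\operatorname{dist}(\cdot,\partial\mathcal O)^2}\le16\int_{\mathcal O}|\nabla f|^2 .$$
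The function $w$ is Lipschitz, vanishes on $\Gamma$ and satisfies $|\nabla w|\le|H|$. Apply the inequality on the lifted channel to the product of $w$ and a cutoff in $x_1$ that equals 1 on $j$ periods. Dividing by $j$ and letting $j\to\infty$ gives $\int_\Sigma w^2/d^2\le16\int_\Sigma|H|^2$. By (5), $\int_\Sigma m\le17M$.

Fix $x\in\Sigma$, and let $m_x^2$ be the integral of $m$ over $B(x,d(x)/2)$. The entries of $H$ are biharmonic, so interior estimates give $|H|\le Cm_x/d(x)$ on $B(x,d(x)/4)$. On this smaller ball, both the oscillation and the mean of $w$ are then at most $Cm_x$. This proves the first pointwise bound.

The set $S$ lies on the circles of radii $\beta_\pm$, so $\big||g|-1\big|\le w+C\sqrt A$. The bounds on $g$ and $b$ follow.

Some vertical line meets $\Sigma$ in a set of length at most $A$. This set contains a segment joining the two walls. Integrating $g$ along it and using (2) gives $|q|/\ell\le CA$. Integrating $g$ from $x$ to a nearest wall point then gives $|\psi|\le C(d+A)$.

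Finally, $\int_{\{d\le y\}}w^2\le17My^2$ and $|\Sigma|=A$. Together with the pointwise bounds, this yields (7). ∎

### A.2. Proof of Lemma 6

By (8),
$$Q=-\int_\Sigma(b+\psi\Delta\psi). \tag{26}$$
The first bound follows from (7) with $y=r$.

For the second, write $\approx$ for equality up to an error $C(r+A)^2$. By Lemma 5, the integrals of $b^2$, $|\psi b\,\Delta\psi|$, $\psi^2|H|^2$ and $(q/\ell)^2|H|^2$ are all $\approx0$.

The function $\chi=\psi^3/3-(q/2\ell)^2\psi$ has zero gradient on $\Gamma$, so it defines an admissible variation. The Stokes flow minimizes (5), and hence $\int\Delta\psi\,\Delta\chi=0$. Since
$$\Delta\chi=2\psi(1+b)+\big(\psi^2-(q/2\ell)^2\big)\Delta\psi,$$
we obtain $\int\psi\Delta\psi\approx0$.

Next, the field $\psi^2H'g$ has zero flux through the walls, by (2) and (3). Its divergence is $2\psi\,g\cdot H'g+2\psi^2\det H$. Therefore $\int\psi\,g\cdot H'g\approx0$, and
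$$\int\psi\,g\cdot Hg\approx\int\psi(1+b)\Delta\psi\approx0 .$$

Finally, the field $\psi b\,g$ has wall flux $q\gamma^2=O(A^2)$. Its divergence is $b+b^2+\psi b\,\Delta\psi+2\psi\,g\cdot Hg$. Hence $\int b\approx0$, and (26) gives $Q\approx0$. ∎

### A.3. Proof of Lemma 9

**The neck.** We recall the example of [7]. Write $z=x_2+ix_1$. The map $z=\zeta+\sinh\zeta$ is conformal from the strip $\{|\operatorname{Im}\zeta|<\pi/2\}$ onto
$$\mathcal N=\{|x_1|<\pi/2+\cosh x_2\}.$$
The function $\Psi=\operatorname{Re}\cosh\zeta$ is harmonic and positive in $\mathcal N$, and even in $x_2$. On $\partial\mathcal N$ it vanishes, and $|\nabla\Psi|=|\tanh(\zeta/2)|=1$ there.

We use the variable $Y=x/\varepsilon$ and seek $\theta$ in the form $\theta(x)=\varepsilon\Theta(Y)$. For $|Y|\le1$, we take the channel to be $\varepsilon\mathcal N$ in the variable $Y$, and set
$$\Theta=\Theta_{\rm in}(Y):=\varepsilon\Psi(Y/\varepsilon).$$

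Put $\xi=\varepsilon e^\zeta/2$. The upper half of $\varepsilon\mathcal N$ corresponds to $\{\operatorname{Re}\xi>0,\ |\xi|>\varepsilon/2\}$, and
$$Y_2+iY_1=\xi+\varepsilon\log\frac{2\xi}{\varepsilon}-\frac{\varepsilon^2}{4\xi},\qquad \Theta_{\rm in}=\Big(1+\frac{\varepsilon^2}{4|\xi|^2}\Big)\operatorname{Re}\xi .$$
As $\varepsilon\to0$, the first map tends to the identity locally uniformly on the slit plane. It therefore has a holomorphic inverse, also tending to the identity, on a neighborhood of
$$\mathcal A^+=\{1/2\le|Y|\le5,\ Y_2\ge-1/4\}.$$
Thus $\Theta_{\rm in}$ extends from the upper half of $\varepsilon\mathcal N$ to $\mathcal A^+$, where it tends to $Y_2$ in $C^\infty$. The extension is negative outside the closure of that upper half, and in particular where $Y_2\le0$.

**Gluing to the disc.** In the variable $Y$, the function $\theta_0$ of the disc becomes
$$\Theta_{\rm out}=Y_2-\varepsilon|Y|^2/(2R).$$
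It also tends to $Y_2$ in $C^\infty(\mathcal A^+)$, and it is negative where $Y_2\le0$.

Let $\eta_1$ be a cutoff with values in $[0,1]$, equal to 1 for $|Y|\le2$ and to 0 for $|Y|\ge3$. Then
$$\Theta_1=\eta_1\Theta_{\rm in}+(1-\eta_1)\Theta_{\rm out}\to Y_2\quad\text{in }C^\infty(\mathcal A^+).$$
Its zero set consists of two graphs $Y_2=f(Y_1)$, one on each side of the origin, with $f>0$ and $f\to0$ in $C^\infty$.

It remains to restore the unit gradient on these graphs. The function $j(Y_1)=|\nabla\Theta_1|(Y_1,f(Y_1))$ tends to 1 in $C^\infty$. It equals 1 unless $3/2<|Y_1|<7/2$, and we extend it by 1. Let $\eta_2(Y_2)$ be a cutoff that equals 1 near 0 and is supported in $[-1,1]$. Set
$$\Theta=\Theta_1\big[1+\eta_2\,(1/j-1)\big].$$
This function has the same zero set as $\Theta_1$, and $|\nabla\Theta|=1$ on it. It equals $\Theta_{\rm in}$ for $|Y|\le3/2$ and $\Theta_{\rm out}$ for $|Y|\ge4$, and it tends to $Y_2$ in $C^\infty(\mathcal A^+)$. The upper part of the channel in the annulus is defined as $\{\Theta>0\}$.

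**Gluing to the strip.** We repeat the construction on the mirror image of $\mathcal A^+$, with $\Theta_{\rm out}=-Y_2$. The resulting zero graphs lie in $\{Y_2\le0\}$, so they do not meet the upper ones.

The two sides of the neck, the four graphs, the circle and the line $x_2=0$ thus join into one smooth simple curve that winds once around $\mathcal C$. This is the upper wall, and (i) and (ii) hold by construction. Its length inside $\{|x|<4\varepsilon\}$ is $O(\varepsilon)$.

Finally, $\int(\Delta\theta)^2dx=\int(\Delta\Theta)^2dY$ over corresponding regions. The function $\Delta\Theta$ vanishes for $|Y|\le1$ and tends to zero uniformly for $1\le|Y|\le4$. This proves (iii). ∎
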